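# Sharp rates for Markov chain mixture detection with many states

Claude

*Autonomous unpublished manuscript*

**Abstract.** The log-likelihood ratio statistic for testing a known continuous-time Markov chain against a two-component mixture with a common jump matrix is studied, under the null hypothesis, when the number of states is large or infinite. The data are $n$ independent paths on a fixed window. The null exit rates are bounded and those of the second component are unrestricted. For every chain with $w$ non-absorbing states and every $\eta>0$, the mean of the statistic is at most $(1+\eta)w\log\log(3+n/w)+Cw$, where $C$ depends only on $\eta$ and the bound on the rates. Three exact rates are obtained when the null rates are also bounded below. If $w$ and $n/w$ tend to infinity, and the initial distribution and jump matrix are well spread over the states, the statistic is asymptotic to $w\log\log(n/w)$. For a pure birth process started at zero it is asymptotic to $\frac12\log n$. For a uniformly elliptic nearest-neighbour walk started at the origin of $\mathbb Z^d$, $d\ge2$, it is asymptotic to $2^d(\log n)^d/\{d!(\log\log n)^{d-1}\}$. A cruder explicit bound for an unknown null chain is applied to a test on bond ratings.

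*Keywords:* Markov chain, mixture model, likelihood ratio, high-dimensional asymptotics

## 1. Introduction

A mixture of Markov chains describes a population whose members move among the same states at different speeds. Frydman (2005) used such a model for bond ratings, and Frydman and Surya (2018) considered more general versions. The first question in any application is whether a second component is needed. That component brings a new rate for every state, so calibrating the log-likelihood ratio test (LRT) requires knowing how its null behaviour depends on the state space.

Hartigan (1985) showed that the LRT statistic for a normal location mixture diverges under homogeneity. Building on Bickel and Chernoff (1993), Liu and Shao (2004) found a Gumbel limit with centring $\log\log n$, and Liu et al. (2003) did the same for gamma scale mixtures. Fukumizu (2003) gave a general criterion for divergence. Results for large mixture models have mainly concerned many components rather than components of large dimension; see Gassiat and van Handel (2013), Jiang and Zhang (2019) and Zhang and Volgushev (2025).

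The closest work is Fitzpatrick and Stewart (2021). They proved that the statistic diverges in Frydman's model, and obtained the rate $\log\log n$ and a Gumbel limit when there is a single non-absorbing state. On the evidence of a simulation they suggested that divergence may be much faster with more states. They gave no upper bound for that case.

We determine how the state space governs the rate. Our main results concern a simple null hypothesis, as does their limit theorem, and bounded null rates.

The first is a finite-sample upper bound for all transition graphs: each of $w$ non-absorbing states contributes at most about $\log\log(n/w)$. For fixed $w$, divergence is therefore never faster than $\log\log n$.

The second shows that this bound is attained, including its constant, when $w\to\infty$ and $w=o(n)$, provided the chains are well spread in the sense of section 3. This class includes rating scales, bounded-degree graphs and complete graphs, with rates bounded below and a nearly uniform initial distribution. The lower bound also holds for the composite null hypothesis. It comes from a small proportion of paths with very short sojourns, and uses no Gaussian approximation.

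The third and fourth show that much faster divergence occurs for ordinary fixed chains with infinitely many states. For a Poisson process, the case solved by Fitzpatrick and Stewart amounts to recording only the first event. Recording all events changes the rate from $\log\log n$ to $\frac12\log n$. For a random walk on $\mathbb Z^d$, $d\ge2$, the statistic is asymptotic to $\log\log n$ times the number of states that the sample visits.

Section 2 sets out the model and proves the upper bound. Section 3 treats a growing number of states, and discusses the bond ratings test and information criteria. Section 4 treats infinite state spaces, and section 5 concludes.

## 2. Formulation of the problem and a general upper bound

### 2.1. The model and the test statistics

Scale time so that each path is observed on $[0,1]$. The null chain has $w$ non-absorbing states and possibly some absorbing ones. It has an initial distribution $\alpha$ on the non-absorbing states, exit rates $0<\beta_k\le b$, and a jump matrix $\gamma$ with zero diagonal.

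For a path, let $z$ be its initial state, $N_k$ its number of jumps out of $k$, and $M=\sum_kN_k$. Let $A_k$ be $\beta_k$ times the time spent in $k$, so that $\sum_kA_k\le b$. The chain with the same start and rates $\beta_ke^{u_k}$ has law $P_u$, whose density with respect to $P_0$ is (Albert, 1962)
$$r_u=\exp\sum_k\{u_kN_k-(e^{u_k}-1)A_k\}.$$
For independent null paths $X_1,\dots,X_n$, the LRT statistic for the simple null hypothesis is
$$\Lambda_n^s=\sup_{p,\alpha',u}\ \sum_{i=1}^n\log\Big\{1-p+p\,\frac{\alpha'_{z_i}}{\alpha_{z_i}}\,r_u(X_i)\Big\}\ \ge0,\tag{1}$$
where $0\le p\le1$, $\alpha'$ is any initial distribution and $u\in\mathbb R^w$. Zero rates are available as limits.

The composite statistic $\Lambda_n^c$ is the maximised log-likelihood over two-component mixtures with a common jump matrix, minus that over single chains. The factor involving $\gamma$ is the same in both and cancels.

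**Theorem 1.** *For all $\eta,b>0$ there is a constant $C$ such that, for all $n$, $w$, $\alpha$, $\gamma$ and all rates $\beta_k\le b$,*
$$E\Lambda_n^s\le(1+\eta)\,w\log\log(3+n/w)+Cw.$$

The proof uses fractional powers of likelihood ratios and chaining, as in Wong and Shen (1995) and van de Geer (2000). The main new ingredient is Lemma 1(c), which holds uniformly over unbounded rates and does not involve $w$.

### 2.2. A moment inequality for stopped paths

Fix the initial state and a stopping time $\nu$ of the jump chain. Stop the path at the earlier of time 1 and its $\nu$th jump. In this subsection $N_k$, $A_k$ and $r=r_u$ refer to the stopped path. Let $r(t)$ be the stopped likelihood ratio process and $r^*=\sup_tr(t)$. For $0\le s<1$ put
$$g=1-s+sr,\qquad \chi=E_0\frac{(g-1)^2}{g},\qquad H=E_0(\sqrt r-1)^2,\qquad \kappa(y)=\frac{s^2y}{1-s+sy}.$$
The function $\kappa$ is nondecreasing, $\kappa(ty)\le t\kappa(y)$ for $t\ge1$, and $\kappa(y)\le s^2\max(1,y)$.

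**Lemma 1.** *With $C$ depending only on $b$:*

*(a) $s^2H\le\chi$ and $E_u[\kappa(r^*);r^*>4]\le16\chi$.*

*(b) $E_0\sum_k\min(1,u_k^2)A_k\le CH$.*

*(c) Suppose that $0\le\omega_k\le\min(1,|u_k|)$ and that $\sum_k\omega_kN_k\le2$ on every stopped path. Put $Y=\sum_k\omega_k(N_k+e^{u_k}A_k)$. Then for integers $q\ge2$,*
$$E_0[s^2r^2Y^q/g]=E_u[\kappa(r)Y^q]\le q!\,C^q\chi.$$

*Proof.* (a) The first claim follows from $g\le(1+\sqrt r)^2$.

Under $P_u$ the process $1/r(t)$ is a martingale. Markov's inequality at the first passage of $r(t)$ above $y$ gives $P_u(r^*>y)\le2P_u(2r>y)$. Hence
$$E_u[\kappa(r^*);r^*>4]\le4E_u[\kappa(r);r>2]\le16\chi.$$

(b) Let $D(t)=\frac12\sum_k(e^{u_k/2}-1)^2A_k(t)$, the Hellinger process (Jacod and Shiryaev, 2003). Since $\sqrt{r_u(t)}=r_{u/2}(t)e^{-D(t)}$, we have $E_0\int\sqrt{r(t)}\,dD(t)=H/2$.

The process $\tilde D(t)=\sum_k\min(1,u_k^2)A_k(t)$ satisfies $d\tilde D\le13\,dD$ and $d\tilde D\le b\,dt$. Also $E_0(\sqrt{r(t)}-1)^2\le H$. Integrating $1\le2\sqrt{r(t)}+(\sqrt{r(t)}-1)^2$ against $d\tilde D$ gives $E_0\tilde D(1)\le(13+b)H$.

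(c) Write $Y=Y_1+Y_2$, where $Y_1=\sum_k\omega_kN_k\le2$, and put $y_0=4e^{b+3}$.

*The event $r\le y_0$.* Here $\kappa(r)\le y_0s^2$, so by (a) it suffices to show $E_uY^q\le q!C^qH$. Since $Y_2$ is the continuous $P_u$-compensator of $Y_1$,
$$E_uY_2^q=qE_u\int Y_2(t)^{q-1}dY_1(t)\le qE_u[Y_2^{q-1}Y_1].$$
Hölder's inequality gives the classical bound $\|Y_2\|_q\le q\|Y_1\|_q$. Thus $E_uY^q\le(q+1)^q2^{q-2}E_uY_1^2$. From $r\le2+2(\sqrt r-1)^2$ we get $E_uY_1^2\le2E_0Y_1^2+8H$. Finally, compensating under $P_0$ and using (b),
$$E_0Y_1^2\le2E_0\sum_k\omega_k^2A_k+2E_0\Big(\sum_k\omega_kA_k\Big)^2\le2(1+b)E_0\sum_k\omega_k^2A_k\le CH.$$

*The event $r>y_0$.* Put $u'=u-\omega$. Since $1-e^{-\omega_k}\ge\omega_k/2$, we have $r_ue^{Y/2}\le e^3r_{u'}$ on every stopped path.

Construct paths under $P_u$ and $P_{u'}$ from the same jump chain and the same standard exponential variables. Measured by their respective clocks $\sum_ke^{u_k}A_k$ and $\sum_ke^{u'_k}A_k$, the two paths coincide. The $u$-path is the faster, so it reaches the clock value $t'$ at which the $u'$-path ends. At that moment its log-likelihood ratio is at least $\sum_ku'_kN_k-t'$, which is at least $\log r_{u'}-b$. Thus $r_{u'}$ under $P_{u'}$ is stochastically smaller than $e^br^*$ under $P_u$. By (a),
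$$E_u[\kappa(r)e^{Y/2};r>y_0]\le e^3E_{u'}[\kappa(e^3r_{u'});e^3r_{u'}>y_0]\le e^{b+6}E_u[\kappa(r^*);r^*>4]\le C\chi.$$
Now use $Y^q\le q!\,2^qe^{Y/2}$. ∎

### 2.3. Proof of Theorem 1

Take $0<\eta<1/2$, and put $\lambda=1-\eta$ and $L=8\log(3+n/w)$. Let $0<\varepsilon<1/2$ be small in terms of $b$ and $\eta$. Constants $C$ depend only on $b$ and $\eta$, while $C_\varepsilon$ may also depend on $\varepsilon$.

**Step 1: the initial distribution.** Put $q_j=(1-p)\alpha_j+p\alpha'_j$ and $s_j=p\alpha'_j/q_j$. A summand of (1) with $z_i=j$ equals
$$\log(q_j/\alpha_j)+\log(1-s_j+s_jr_u).$$
The sum of the first terms is at most Pearson's statistic for the initial states, whose mean is at most $w$.

By concavity, $\log(1-s+sr)\le\lambda^{-1}\log(1-\lambda s+\lambda sr)$. At the cost of a factor $\lambda^{-1}$ we may therefore assume $s_j\le\lambda$, so that $g\ge\eta$. We condition on the initial states, and let $n_j$ paths start at $j$.

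**Step 2: cells and stopping.** Let $\xi_1,\dots,\xi_M$ be the completed sojourn times, each multiplied by its null rate, and put
$$G=e^{b+2M}\prod_{l\le M}\max(1,\xi_l^{-2}).$$
For real $x$ we have $x-e^x\xi\le-|x|+2\log_+(1/\xi)$. Hence, on the whole path,
$$r_u\le G\exp\Big\{-\sum_kN_k(2+|u_k|)\Big\}.\tag{2}$$
The $\xi_l$ are initial terms of a sequence of independent standard exponentials, and $P_0(M\ge m)\le b^m/m!$. Applying Cauchy–Schwarz for each value of $M$ gives $E_0G^{1/8}\le C$.

Put $\omega(v)=\min\{|v|,(1+|v|)/(2L)\}$. Cover $[e^{-L},L]$ by consecutive intervals $[v,v+\varepsilon\omega(v)]$, and cover its reflection symmetrically. Below $1/(2L)$, each step multiplies $v$ by $1+\varepsilon$. Above it, each step multiplies $1+v$ by at least $1+\varepsilon/(4L)$. The number of intervals is therefore
$$J\le C_\varepsilon L\log L.$$

A *cell* $Q$ is a product of $w$ such intervals. Let $v$ be its corner nearest the origin, and put $\omega_k=\omega(v_k)$. For this cell, stop each path at the first jump after which $\sum_kN_k(1+|v_k|)>L$. Then $\sum_k\omega_kN_k\le2$, so Lemma 1(c) applies at every $u\in Q$.

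Given $u\in\mathbb R^w$, move each coordinate to a nearest point of $\pm[e^{-L},L]$. Call the result $\tilde u$, and take a cell containing it. There are two cases.

- If the stopping rule is triggered, (2) gives $r_u\le Ge^{-L}$ on the whole path.
- Otherwise the path never leaves a state with $|u_k|>L$, and $\log r_u\le\log r_{\tilde u}+e^{-L}(M+2b)$.

In both cases $\log(1-s+sr_u)$ exceeds its value for $\tilde u$ and the stopped path by at most
$$\log(1+Ge^{-L}/\eta)+e^{-L}(M+2b).$$
This is free of the parameters, and its sum over the sample has mean at most $Cne^{-L/8}\le Cw$. From now on all paths are stopped according to the cell.

**Step 3: the weights.** Let $\chi_j(s,u)$ denote $\chi$ for initial state $j$. It is convex in $s$ and vanishes at $s=0$.

Retain the points $s=\lambda,\lambda e^{-\varepsilon},\lambda e^{-2\varepsilon},\dots$, up to and including the first at which $n_j\chi_j(s,v)\le1$. A *label* specifies, for each $j$, a retained point $s_j$ and a number $\theta_j$. We allow $\theta_j\in\{0,1\}$ at the last retained point and $\theta_j\in\{0,\varepsilon\}$ elsewhere. For a cell and a label define
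$$f_\theta(g)=\log g+\theta(1/g-1),\qquad F(u)=\sum_if_{\theta_{z_i}}\big(1-s_{z_i}+s_{z_i}r_u(X_i)\big),\qquad \bar\chi=\sum_jn_j\chi_j(s_j,v).$$

Replacing $s$ by $(1-t)s$ changes $\log g$ into $\log\{g+t(1-g)\}\le f_t(g)$. This bound is linear in $t$, so its sum over the paths starting at $j$ is largest at an endpoint. With Steps 1 and 2 this gives
$$\Lambda_n^s\le\lambda^{-1}\max_{Q,\,\text{label}}\{F(v)+\Omega\}+\Xi,\qquad \Omega=\sup_{u\in Q}\{F(u)-F(v)\},\tag{3}$$
where $\Xi\ge0$ and $E\Xi\le Cw$.

**Step 4: a fixed point.** There is $a_0=a_0(\eta)>0$ such that
$$g^\lambda\le1+\lambda(g-1)-2a_0(g-1)^2/g\qquad(g\ge\eta).$$
Also $g^\lambda(1/g-1)\le-(g-1)+(g-1)^2/g$. Expanding $e^{\lambda\theta(1/g-1)}$ to second order and using $E_0g=1$ gives
$$E_0e^{\lambda f_\theta(g)}\le1-(2a_0-C\theta)\chi\qquad(0\le\theta\le1).\tag{4}$$
Recall that $\theta_j=1$ only if $n_j\chi_j\le1$. For small $\varepsilon$ it follows that
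$$Ee^{\lambda F(v)}\le\exp(-a_0\bar\chi+Cw).\tag{5}$$

**Step 5: oscillation within a cell.** Let $\partial$ denote differentiation in $u$ along a vector with coordinates at most $\varepsilon\omega_k$ in absolute value. Then $\partial r=rS$, where $|S|\le\varepsilon Y$ and $E_0[rS]=0$. Stopped paths have boundedly many jumps, so we may differentiate under the expectation:
$$\partial\chi=E_0[(1-g^{-2})srS],\qquad \partial E_0f_\theta(g)=E_0[(g^{-1}-\theta g^{-2}-1+\theta)srS].$$
Both factors in round brackets are at most $C|g-1|/g$ in absolute value. By Cauchy–Schwarz and Lemma 1(c), both derivatives are at most $C\varepsilon\chi(s,u)$ in absolute value. In particular $\chi(s,u)\le2\chi(s,v)$ throughout $Q$ for small $\varepsilon$.

Moreover $|\partial f_\theta(g)|\le C\varepsilon Ysr/g$, where $sr/g\le1$ and $g\ge\eta$. Lemma 1(c) therefore gives
$$E_0|\partial f_\theta(g)|^q\le q!(C\varepsilon)^q\chi(s,v)\qquad(q\ge2).$$

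Identify $Q$ with the unit cube, with $v$ at the origin. Integrate along segments and sum the exponential series. For $u,u'$ at sup-distance at most $d$ we obtain
$$\log Ee^{t\{F(u)-F(u')\}}\le Ct\varepsilon d\,\bar\chi\qquad(0\le t\varepsilon d\le1/C).$$
Dyadic rounding gives $\Omega\le\sum_{l\ge1}\Omega_l$, where $\Omega_l$ is a maximum of $2^{lw}$ increments with $d=2^{-l}$. Hölder's inequality with exponents $2^l$ yields
$$Ee^{\mu\Omega}\le4^w\exp(C\mu\varepsilon\bar\chi)\qquad(0\le\mu\varepsilon\le1/C).\tag{6}$$

**Step 6: summation.** Combine (5) and (6) by Hölder's inequality with exponents $1/\lambda$ and $1/\eta$. For small $\varepsilon$,
$$Ee^{\lambda^2\{F(v)+\Omega\}}\le\exp(-a_0\bar\chi/4+Cw).$$
At the penultimate retained point $n_j\chi_j>1$, and by convexity each step up the grid multiplies it by at least $e^\varepsilon$. The sum over labels is therefore at most $C_\varepsilon^w$. There are $J^w$ cells, so Jensen's inequality and (3) give
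$$E\Lambda_n^s\le\lambda^{-3}w\log(C_\varepsilon L\log L)+Cw.$$
Since $\log\log L\le\eta\log L+C$ and $\eta$ is arbitrary, the theorem follows. ∎

## 3. Mixtures of Markov chains with a growing number of states

The null chain and $w$ now depend on $n$.

**Definition (Well-Spread Chains).** A sequence of null chains is *well spread* if there are constants $c,b>0$ such that:

1. $\alpha_k\ge c/w$ and $c\le\beta_k\le b$ for every non-absorbing state $k$.
2. $\gamma_{jk}\ge c\,\Pi_{jk}$ for some stochastic matrix $\Pi$ on the non-absorbing states that has an invariant distribution $\pi$ with $c/w\le\pi_k\le1/(cw)$.
3. The walk $\Pi$ is not trapped in bounded sets:
$$\lim_{D\to\infty}\limsup_{n\to\infty}\frac1D\sum_{m=1}^D\sum_k\pi_k\Pi^m(k,k)=0.$$

Conditions 2 and 3 hold as $w\to\infty$ if $\gamma$ dominates a fixed multiple of simple random walk on a complete graph or a directed cycle. They also hold for any connected graphs of bounded degree, by the standard bound $\Pi^m(k,k)=O(m^{-1/2}+w^{-1})$. In particular they hold for a rating scale on which every one-notch move has probability at least $c$, whatever the other transition and default probabilities.

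**Theorem 2.** *If the null chains are well spread and $n/w\to\infty$, then*
$$\frac{\Lambda_n^s}{w\log\log(n/w)}\to1\quad\text{in }L^1.$$
*Moreover $\Lambda_n^c\ge\{1-o_p(1)\}\,w\log\log(n/w)$.*

*Proof.* Put $\ell=\log(n/w)$. Since $\Lambda_n^s\ge0$, Theorem 1 reduces the first claim to a lower bound in probability. We scan the paths in turn, and fit very large rates to those which cross many new states very quickly.

**The auxiliary walk.** Let $Z_0,Z_1,\dots$ be the stationary chain with matrix $\Pi$. Let $\Gamma_D$ count the pairs $i,i'<D$ with $Z_i=Z_{i'}$. Condition 3 gives $\limsup_nE\Gamma_D=o(D^2)$. By Cauchy–Schwarz, any $V$ of the first $D$ terms contain at least $V^2/\Gamma_D$ distinct states. In particular $w\to\infty$.

Fix $0<\delta<1$ and an integer $K\ge2$, and put $D=\lceil24/\delta\rceil W$. If the constant integer $W$ is large enough, then for all large $n$ we have
$$P\{\Gamma_D>\delta^2D^2/(4K)\}\le\delta/16.$$
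We can also find a set $S_0$ with
$$\pi(S_0)\le\delta/64,\qquad P(Z_0,\dots,Z_{W-1}\notin S_0)\le\delta/(80\lceil24/\delta\rceil).$$
To do so, include each state independently with probability $\delta/200$ and apply Markov's inequality twice. The mean probability of missing the set is at most $E(1-\delta/200)^{W^2/\Gamma_W}$, which is small for large $W$.

Put $a=\ell/(3D)$ and set $u_k=0$ on $S_0$. At any stage of the scan, some other states have been assigned values $u_k\in[a,3a]$. The remaining non-absorbing states form a set $U$. The scan ends when $\pi(U)<\delta$.

**Routes.** While $\pi(U)\ge\delta$, the following hold together with probability at least $\delta/2-3\delta/16\ge\delta/4$:

- at least $\delta D/2$ of the first $D$ terms of $Z$ lie in $U$;
- $\Gamma_D\le\delta^2D^2/(4K)$, so those terms contain at least $K$ distinct states;
- at most $D$ of the first $4D$ terms lie in $S_0$;
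- each of the $5D/W$ consecutive blocks of length $W$ among the first $5D$ terms meets $S_0$.

Give the states of $U$ the provisional value $2a$, and put $\Sigma_m=\sum_{i<m}u_{Z_i}$. On the event above, $\Sigma_D\le\ell\le\Sigma_{4D}$. Let $m\ge D$ be the first index with $\Sigma_m\ge\ell$ and $Z_m\in S_0$. Then $m<5D$ and $\Sigma_m\le\ell+6aW$.

There are at least $\delta D/2\ge12W$ visits to $U$ before $m$. So replacing $2a$ by a suitable $\bar u\in[3a/2,2a]$ makes $\Sigma_m=\ell$. Call $(Z_0,\dots,Z_m)$ a *route*, and let $h\ge K$ be its number of distinct states in $U$.

Let $B>0$ be a constant, chosen below. Constants $C$ in this part of the proof do not depend on $B$ or $n$. Call an assignment of integers in $[a,3a]$ to these $h$ states *admissible* if
$$0\le\Sigma_m-\{\ell+(h-1)\log\ell-B\}\le5D.\tag{7}$$
Choose $h-1$ of the integers freely within $a/(50D)$ of $\bar u$. The last can then be chosen within $a/10+o(a)$ of $\bar u$ to satisfy (7). For large $n$ there are thus at least $\ell^{h-1}/C$ admissible assignments.

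**The scan.** A path *matches* a route and an admissible assignment if it visits exactly $Z_0,\dots,Z_m$, and its $i$th sojourn, for $i<m$, lasts between $e^{-u_{Z_i}}/(10D)$ and twice that. These sojourns total less than 1.

By conditions 1 and 2, a match has null probability at least $e^{-\Sigma_m}/C$ times the probability of the route under $Z$. On a match $r_u\ge e^{\Sigma_m-b}$, since $u_{Z_m}=0$. Different routes give disjoint events, and so do different assignments because $e>2$.

Summing, the next path produces a match with probability at least $e^Bw/(Cn)$. Choose $B$ to make this at least $2w/n$. When a match occurs, fix its assignment and remove those $h$ states from $U$.

A binomial$(n,2w/n)$ variable exceeds $w$ with probability tending to one, and at most $w$ matches are possible. So with probability tending to one the scan ends within the sample. By then at least $(1-2\delta/c)w$ states have been assigned through matches.

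Set the remaining $u_k$ to zero, and take $p=w/n$ and $\alpha'=\alpha$. A matched path contributes at least $\log(pr_u)\ge(h-1)\log\ell-B-b$ to (1). Every other path contributes at least $\log(1-p)\ge-2w/n$. Hence
$$\Lambda_n^s\ge(1-1/K)(1-2\delta/c)\,w\log\ell-O(w).$$
Since $K$ and $\delta$ are arbitrary, the first claim follows.

**The composite statistic.** We have $\Lambda_n^c\ge\Lambda_n^s-\Lambda_n^{(1)}$, where $\Lambda_n^{(1)}$ is the one-component LRT statistic for $(\alpha,\beta)$. It suffices to show $E\Lambda_n^{(1)}\le Cw$. The part due to $\alpha$ has mean at most $w$.

Let $\bar N_k$ and $\bar A_k$ be sample totals, and note that $\mu_k=E\bar A_k\ge n/(Cw)$. State $k$ contributes at most $(\bar N_k-\bar A_k)^2/\bar A_k$. As $E(\bar N_k-\bar A_k)^2=\mu_k$, its mean contribution on $\{\bar A_k\ge\mu_k/2\}$ is at most 2.

On the complement, bound the contribution by $\sum_i\Psi_{ik}$, where $\Psi_{ik}=A_k(X_i)+\sum\log_+(1/\xi_l)$ and the last sum is over completed sojourns of path $i$ in $k$. The inequality $\bar A_k<\mu_k/2$ persists when path $i$ is omitted. That event is independent of $X_i$ and, by Chernoff's bound, has probability at most $e^{-n/(Cw)}$. Since $\sum_k\Psi_{ik}\le\log G(X_i)$, these terms have total mean at most $Cne^{-n/(Cw)}=O(w)$. ∎

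### 3.1. The bond ratings test

The constant in Theorem 1 is not explicit. The next bound is asymptotically cruder, but it is explicit and covers the composite statistic. It uses the normalised maximum likelihood idea of Shtarkov (1987).

**Proposition 1.** *For any null chain of subsection 2.1 with $nb\ge1$, and any $m,R,x>0$,*
$$P(\Lambda_n^c\ge x)\le e^{-x}\Big(2+\sqrt{\tfrac{\pi n}{2w}}\Big)^w\Big(1+\frac m{2w}\Big)^w\Big(1+\frac{R+\log(nb)+4}{2.2}\Big)^{2w}+P\{\mathrm{Poisson}(nb)>m\}+n(1+b)e^{-R}.$$

*Proof.* The last two terms bound the probability that the sample has more than $m$ jumps, or some $\xi_l<e^{-R}$. Exclude these events.

The initial distribution and $\gamma$ cancel from $\Lambda_n^c$, so
$$e^{\Lambda_n^c}\le\sup_{s,u,u'}\prod_i\{(1-s_{z_i})r_u(X_i)+s_{z_i}r_{u'}(X_i)\}.$$
Expand over the $2^n$ allocations of paths to components, and maximise each term separately. By Stirling's bound, the maximised factors in $s$ sum to at most $\prod_j(2+\sqrt{\pi n_j/2})\le(2+\sqrt{\pi n/(2w)})^w$.

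Each allocation has $2w$ further factors $\sup_t\psi(t)$, where $\psi(t)=e^{tN-(e^t-1)A}$ and $N,A$ are totals for one state and one component. If $N=0$ the supremum is $\psi(-\infty)$. Otherwise the maximiser $\hat t$ lies in $[-\log(nb),R]$. Symmetrising about $\hat t$ and rescaling gives
$$\int_{\hat t-2}^{\hat t+2}\psi\ \ge\ \psi(\hat t)N^{-1/2}\int_{-2}^2e^{1-\cosh t}\,dt\ \ge\ 2.2\,\psi(\hat t)N^{-1/2}.$$

Thus $\sup\psi\le\sqrt{1+N}\int\psi\,d\varpi$, where $\varpi$ is a unit mass at $-\infty$ plus $1/2.2$ times Lebesgue measure on $[-\log(nb)-2,R+2]$. The product of the $2w$ square roots is at most $(1+m/(2w))^w$. Given the initial states, the product of the integrals is a mixture of likelihood ratios, with mean $(\int d\varpi)^{2w}$. Markov's inequality completes the proof. ∎

As reported by Fitzpatrick and Stewart (2021), Frydman's data have $n=848$, $w=7$ or $8$, and a test statistic of $276.96$. Read this conservatively as $2\Lambda_n^c$, and take $b=50$, $m=44000$ and $R=20$. The factor multiplying $e^{-x}$ is below $e^{130.1}$, so
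$$P(2\Lambda_n^c\ge276.96)<0.0004.$$
This holds for every such null chain whose mean sojourn times are all at least one fiftieth of the window. The fitted rates have not been checked here. If they meet this condition, the bootstrap p-value of $0.528$ reported by Fitzpatrick and Stewart cannot be correct, and Frydman's rejection of a single chain stands.

### 3.2. Selecting the number of components by information criteria

Suppose that two components are chosen when the LRT statistic exceeds a penalty. Under the conditions of Theorem 2, any penalty of order $w$ chooses two components with probability tending to one, for either null hypothesis. This covers AIC and fixed-level chi-squared tests with $O(w)$ degrees of freedom.

For the simple null hypothesis, $w\log\log(n/w)$ is the sharp threshold. Fitzpatrick and Stewart observed that the parameter count in BIC is ambiguous, since the single constraint $p=0$ already gives the null model. Theorem 2 shows that counting at least $w$ parameters avoids overfitting. Counting only one, with penalty $\frac12\log n$, fails once $w\log\log(n/w)\ge(\frac12+\eta)\log n$.

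## 4. Exact asymptotics for detection on infinite state spaces

The null chain is now fixed, starts at the origin, and has $0<c\le\beta_k\le b$. The statistic is still (1), since a sample involves finitely many states. Put
$$\ell=\log n,\qquad R_n=\ell/\log\ell.$$
Fix a small $\delta>0$. Since $P_0(M\ge m)\le b^m/m!$, with probability tending to one no path makes $(1+\delta)R_n$ jumps. For upper bounds we may therefore make all states at that distance or beyond absorbing.

**Theorem 3.** *For the pure birth chain $0\to1\to2\to\cdots$ with $c\le\beta_k\le b$, we have $\Lambda_n^s/\log n\to\frac12$ in probability.*

**Theorem 4.** *Let $d\ge2$. For a nearest-neighbour chain on $\mathbb Z^d$ with $c\le\beta_k\le b$, in which each neighbour is chosen with probability at least $c$,*
$$\Lambda_n^s\,\frac{(\log\log n)^{d-1}}{(\log n)^d}\to\frac{2^d}{d!}\quad\text{in probability.}$$

### 4.1. The pure birth chain: lower bound

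Let $k=\lfloor(1-\delta)R_n\rfloor$. For $t\in[0,1]^k$, give state $j<k$ the rate $\rho_j=\beta_j/2+ke^{t_j}$ and leave the other rates unchanged. Write $r_t$ for the likelihood ratio. Multiplying densities gives
$$E_0[r_tr_{t'}]=E''\prod_{j<k}q_j^{N_j},\qquad q_j=\frac{\rho_j\rho'_j}{\beta_jk(e^{t_j}+e^{t'_j})}\ge\frac k{2b},$$
where $E''$ refers to the rates $k(e^{t_j}+e^{t'_j})\ge2k$. That chain reaches $k$ with probability tending to one uniformly, so $E_0[r_tr_{t'}]\sim\prod_jq_j$. Hence $V_t=\mathrm{Var}_0(r_t)\ge(k/C)^k$, and for large $n$
$$\mathrm{Corr}_0(r_t,r_{t'})\le2\prod_j\operatorname{sech}\frac{t_j-t'_j}2\le2e^{-\|t-t'\|_2^2/9}.$$
The kernel is a product of those of Liu et al. (2003).

Let $\mathcal T$ be a maximal $(\log k)$-separated subset of the cube. Comparing volumes gives $|\mathcal T|\ge\{k/(2\pi e\log^2k)\}^{k/2}$, so $\log|\mathcal T|\ge(1-\delta-o(1))\ell/2$.

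Put $x^2=(1-4\delta)\ell$ and $g_t=1+x(nV_t)^{-1/2}(r_t-1)$, which is a mixture allowed in (1). Since $r_t\le(Ck)^k$, we have $\sup|g_t-1|\le n^{-\delta/2+o(1)}$.

We use a truncated second moment argument, as in Ingster (1997). Let $T_t=\prod_ig_t(X_i)$ and $\tilde T_t=T_t1\{|\log T_t-x^2/2|\le\delta x^2\}$. Under the law with density $T_t$, the variable $\log T_t$ has mean $(1+o(1))x^2/2$ and variance $O(x^2)$. So $E\tilde T_t\to1$ uniformly. Also
$$E\tilde T_t^2\le e^{(1/2+\delta)x^2}=o(|\mathcal T|),\qquad E\tilde T_t\tilde T_{t'}\le\exp\{2x^2e^{-(\log k)^2/9}\}\to1\quad(t\ne t').$$
By Cauchy–Schwarz, $\sum_{t\in\mathcal T}\tilde T_t>0$ with probability tending to one. On that event $\Lambda_n^s\ge(\frac12-\delta)(1-4\delta)\ell$.

### 4.2. The pure birth chain: upper bound

Apply (3) with $w=\lceil(1+\delta)R_n\rceil$, so that $w\log L\sim(1+\delta)\ell$ and $w/L\to0$. Theorem 1 alone gives twice the bound we need. We gain the factor $\frac12$ by rounding each corner $v$ at random to a coarser grid, in the spirit of Maurey's empirical method.

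**The coarse grid.** In each cell, paths are stopped at a deterministic jump $\nu\le w$, and $\sum_{k<\nu}(1+|v_k|)\le3L$. Only coordinates $k<\nu$ matter.

Let $H$ be as in subsection 2.2 with $u=v$, and let $\bar H$ be $H$ rounded up to a power of two. Put
$$p_k=E_0A_k=P_0(N_k=1),\qquad d_k=L^{-1/2}\min\{1,(\bar H/p_k)^{1/2}\}.$$
Round the $v_k$ independently and without bias to adjacent points $v'_k$ of $d_k\mathbb Z$. Write $E'$ for expectation over this rounding. We evaluate $F(v')$ with the same $\nu$ and label as $F(v)$.

Lemma 1(b) gives $|v'_k|/d_k\le CL^{1/2}(1+|v_k|)$. So the integer vector $(v'_k/d_k)$ has $\ell_1$-norm at most $CL^{3/2}$, and takes at most $(CL^{3/2}/w)^w$ values.

The same lemma gives $H\ge e^{-2L}/C$, so $\bar H$ takes $O(L)$ values. Since $\chi(s,v)\le Cs$, only $C_\varepsilon\ell$ labels occur. The number $\mathcal N$ of possible tuples $(\nu,v',\text{label})$, over all cells, therefore satisfies
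$$\log\mathcal N\le\{\tfrac12+o(1)\}\,w\log L.\tag{8}$$

**The rounding error.** Let $g$ and $g'$ correspond to $v$ and $v'$, and put $\chi=\chi(s,v)$. We claim that
$$E'E_0(\sqrt g-\sqrt{g'})^2\le C(w/L)\chi.\tag{9}$$
With $\rho=r_{v'}/r_v$, the left side is at most $E_v[\kappa(r_v)E'(\rho-1)^2]$.

Put $B_k=e^{v_k}A_k$. We have $\log\rho\le\sum_k(v'_k-v_k)(N_k-B_k)$ and $E'\log\rho\ge-\sum_kd_k^2B_k$. Bound $E'\rho^2$ by expanding each factor to second order, using $N_k\le1$, and use $E'\rho\ge1+E'\log\rho$. For large $n$ this gives
$$E'(\rho-1)^2\le\Phi:=\prod_{k<\nu}(1+x_k)-1,\qquad x_k=Cd_k^2(N_k+B_k)e^{B_k/4}.$$
Generate the $P_v$-path from independent standard exponentials $\zeta_k$. Then $B_k\le\zeta_k$, so $x_k\le Ce^{\zeta_k/2}/L$.

*The event $r_v>4e^b$.* Put $\tilde r=\max_{0\le m\le M}\exp\sum_{k<m}(v_k-\zeta_k)$. This is nonincreasing in every $\zeta_k$, and $e^{-b}r_v\le\tilde r\le r^*$. Harris's (1960) inequality states that a nonincreasing and a nondecreasing function of independent variables have nonpositive covariance. With Lemma 1(a), it gives
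$$E_v[\kappa(r_v)\Phi;r_v>4e^b]\le e^bE_v[\kappa(\tilde r);\tilde r>4]\,\{(1+C/L)^w-1\}\le C(w/L)\chi.$$

*The event $r_v\le4e^b$.* Here $\kappa(r_v)\le Cs^2$. Write $\Phi=\sum_kx_k\prod_{l>k}(1+x_l)$. As $x_k$ depends only on $\zeta_0,\dots,\zeta_k$, we get $E_v\Phi\le C\sum_kE_vx_k$.

Given the earlier variables, $B_k=\min(\zeta_k,t)$ and $N_k=1\{\zeta_k\le t\}$ for some $t\ge0$. Hence
$$E_vx_k\le Cd_k^2P_v(N_k=1)\le Cd_k^2(p_k+H)\le CH/L.$$
Since $s^2H\le\chi$, this proves (9).

**Comparison of likelihoods.** Put $\Delta=f_\theta(g)-E'f_\theta(g')$ for a single path. As functions of $\sqrt g\ge\sqrt\eta$:

- $f_\theta(g)$ and $\sqrt g-1/\sqrt g$ are Lipschitz;
- $f_\theta(g)-(1-\theta)(g-1)$ has derivative at most $C|\sqrt g-1|$ in absolute value.

So (9) and Cauchy–Schwarz give, uniformly over cells and labels,
$$|E_0\Delta|+E_0\Delta^2=o(\chi),\qquad E'\chi(s,v')=(1+o(1))\chi.$$

Since $\log g$ is convex in $\log r$, we also have $\Delta\le(sr_v/g)L^{-1}\sum_kB_k+1/\eta$. This is at most $C$, because $sr_v/g\le\min(1,r_v/\eta)$ and $r_v\le\exp(3L+b-\sum_kB_k)$. Therefore, for every fixed $\mu>0$,
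$$\log E\exp[2\mu\{F(v)-E'F(v')\}]\le o(\bar\chi).$$

Fix a large $\mu$, and then take $\varepsilon$ small. By (6) and Cauchy–Schwarz,
$$E\exp[\mu\{F(v)+\Omega-E'F(v')-a_0\bar\chi/2\}]\le2^w.$$
There are at most $\exp\{(1+o(1))w\log L\}$ pairs of cells and labels. With probability tending to one, all of them satisfy
$$F(v)+\Omega\le E'F(v')+a_0\bar\chi/2+2\mu^{-1}w\log L.\tag{10}$$

By (4) and a union bound, with probability at least $1-e^{-w}$ all $\mathcal N$ coarse tuples satisfy
$$\lambda F(v')\le-(2a_0-C\theta)n\chi(s,v')+\log\mathcal N+w.$$
Average over the rounding, recalling that $\bar\chi\le1$ if $\theta=1$. This gives $E'F(v')\le\lambda^{-1}\log\mathcal N-a_0\bar\chi/2+Cw$. With (3), (8) and (10),
$$\Lambda_n^s\le\lambda^{-1}\Big\{\frac1{2\lambda}+\frac2\mu+o_p(1)\Big\}(1+\delta)\ell.$$
Let $\eta,\delta\to0$ and $\mu\to\infty$. Together with subsection 4.1, this proves Theorem 3. ∎

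### 4.3. The lattice

Put $w_n=2^dR_n^d/d!$, the volume of the $\ell_1$-ball of radius $R_n$. After truncation at radius $(1+\delta)R_n$, Theorem 1 bounds the mean of the statistic by $(1+\delta)^{d+1}w_n\log\ell$ for large $n$. The statistic is nonnegative and $\delta$ is arbitrary, so it suffices to prove $\Lambda_n^s\ge(1-o_p(1))w_n\log\ell$.

We build a second component that delivers equal mass to many separate boxes, and then fit one path in each box.

**The second component.** Fix a large integer $K$, and divide the lattice as follows.

- The *road* consists of the points with some coordinate divisible by $K$.
- For each $z\in\mathbb Z^d$ with $\|Kz\|_1\le(1-\delta)R_n$, there is a *room* $Kz+\{2,\dots,K-2\}^d$, with a *gate* at $Kz+(1,2,\dots,2)$.
- All other points are *walls*.

Each room has $h=(K-3)^d$ states, and the number of rooms is $\varrho_n\sim(1-\delta)^dw_n/K^d$.

Multiply the null rates by $\sqrt{R_n}$ on the road, by $0$ on the walls, and by $\varepsilon_z\le1$ at gate $z$. Call the resulting law $\tilde P$ and its likelihood ratio $r$. Let $\tau$ be the time of the first jump out of a gate. Up to time $\tau$, neither $\tilde P$ nor $r(t)$ depends on the room rates, which we choose later.

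Since $d\ge2$, each gate can be reached along the road in $j\le(1-\delta)R_n+O(1)$ steps. If $\varepsilon_z=1$, the $\tilde P$-probability of taking these steps and leaving the gate by time 1 is at least
$$c\,(c^2\sqrt{R_n})^je^{-b\sqrt{R_n}}/(j+1)!\ \ge\ n^{-(1-\delta)/2-o(1)}.$$
By continuity we can choose each $\varepsilon_z$ so that
$$\tilde P(\tau\le1,\text{ and the gate left is }z)=m:=n^{-1/2+\delta/4}.$$
This probability does not depend on the other gate rates. Take $p=1/(nm)=n^{-1/2-\delta/4}$.

**Paths which leave no gate.** Put $r^\circ=r1\{\tau>1\}$. For $t\le\tau$ we have $r(t)\le e^bR_n^{M/2}$. Since $M$ is stochastically smaller than a Poisson$(b)$ variable,
$$E_0\,r(\tau\wedge1)^2\le e^{2b+bR_n}=n^{o(1)}.\tag{11}$$
Also $E_0r^\circ=1-\varrho_nm$ and $np^2=n^{-\delta/2}$. From $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$, and Chebyshev's inequality,
$$\sum_i\log\{1-p+pr^\circ(X_i)\}\ge-\varrho_n-o_p(1).\tag{12}$$

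**Entering a room.** Let $\mathcal E_z$ be the event that the jump at $\tau$ leads from gate $z$ into its room, that $\tau\le1-\ell^{-2}$, and that $1/n\le r(\tau)\le\sqrt n$. We claim that $\tilde P(\mathcal E_z)\ge cm/2$ for large $n$.

The jump enters the room with conditional probability at least $c$. By (11) and Markov's inequality, the bounds on $r(\tau)$ fail with $\tilde P$-probability at most $n^{-1}+n^{-1/2+o(1)}=o(m)$.

For the condition on $\tau$, let $F_z(t)$ be the $\tilde P$-probability that $z$ is the first gate reached and is reached by time $t$. Speeding up the chain by the factor $(1-2/\ell)^{-1}$ multiplies the density of paths with at most $\ell$ jumps by at most $e^3$. Paths with more jumps have probability below $1/n$, while $F_z(1)\ge m$. Hence $F_z(1)\le CF_z(1-2/\ell)$.

It follows that $m\ge\varepsilon_zF_z(1)/(C\ell)$. The probability that $\tau\in(1-\ell^{-2},1]$ and the gate left is $z$ is then at most $b\varepsilon_z\ell^{-2}F_z(1)\le Cm/\ell$. This proves the claim.

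**Fitting the rooms.** In each room fix a route that starts at the corner next to the gate, visits every state once, and then steps onto a wall. On $\mathcal E_z$ put
$$y=\lceil-\log\{p\,r(\tau)\}+(h-2)\log\ell\rceil\in[\delta\ell/4,\,3\ell].$$
At least $\ell^{h-1}/C$ integer vectors $(u_1,\dots,u_h)$ have sum $y$ and all entries at least $y/(2h)$.

For each such vector, consider the event that after $\tau$ the path follows the route, spends between $e^{-u_i}$ and $2e^{-u_i}$ in its $i$th state, and then stays on the wall. These sojourns total less than $\ell^{-2}$. The events are disjoint, and each has conditional null probability at least $e^{-y}/C$.

A null path therefore lies in $\mathcal E_z$ and one of these events with probability at least
$$C^{-1}\ell\,p\,E_0[r(\tau);\mathcal E_z]=C^{-1}\ell\,p\,\tilde P(\mathcal E_z)\ge\ell/(Cn).$$
With probability at least $1-\varrho_ne^{-\ell/C}\to1$, every room has such a path in the sample. Paths for different rooms are distinct.

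In each room, use the vector $u$ of one such path. For that path $r^\circ=0$ and $pr\ge p\,r(\tau)e^y/C\ge\ell^{h-2}/C$. For all other paths $r\ge r^\circ$. By (12),
$$\Lambda_n^s\ge\varrho_n\{(h-2)\log\ell-C\}-o_p(1).$$
Letting $K\to\infty$ and $\delta\to0$ proves Theorem 4. ∎

## 5. Concluding remarks

With bounded null rates and a simple null hypothesis, each of $w$ states adds at most about $\log\log(n/w)$ to the LRT statistic. Well-spread chains and lattices of dimension at least two attain this amount. The pure birth chain attains half of it, because a path can reach a state only by passing through all the earlier ones. The faster divergence anticipated by Fitzpatrick and Stewart (2021) thus does occur, but only when the number of states is unbounded.

The sharp upper bounds are proved for the simple null hypothesis only. For the composite statistic we have the lower bound of Theorem 2 and the cruder upper bound of Proposition 1. The results are also first-order, and limiting distributions in these regimes remain to be found. Finally, the constants depend on $b$, so windows that lengthen with $n$ are not covered.
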